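# How Well Can Scalable Convex Priors Preserve Edges? Exact Risk Exponents for MAP Denoising

Claude

*Autonomous unpublished manuscript*

## Abstract

Bouman and Sauer showed that a log-concave image prior which scales with the data has the form $\exp(-\|x\|^p)$, and from this family they selected the generalized Gaussian Markov random field (GGMRF). We determine, up to logarithmic factors, how accurately priors of this kind can restore edges. The problem is maximum *a posteriori* (MAP) denoising, in white Gaussian noise, of periodic $n\times n$ images with bounded amplitude and total variation $O(n)$. The exponent $1<p\le2$ is fixed, and the risk is the worst mean squared error over these images and over noise levels at most one.

The best shift-invariant GGMRF with nonnegative weights and neighborhood radius at most $n^{(p-1)/(2p-1)}$ has risk $n^{-p/(2p-1)}$. Arbitrary neighborhoods, or arbitrary linear filters in place of pixel differences, give $n^{-2/(p+1)}$ and no better. Among all sums of even convex potentials of degree $p$ on at most $m$ pixels each, where $3\le m\le\sqrt n$, the best risk is
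$$n^{-1}\left(n/m^2\right)^{(p-1)/(3p-1)}.$$
In particular, a space-varying prior with three-pixel cliques beats every GGMRF with the same $p$ and nonnegative weights by a power of $n$. For $p=2$ its MAP estimator is stable and exactly homogeneous, and has risk $n^{-4/5}$ where linear estimators are limited to $n^{-2/3}$.

## 1 Introduction

An image prior must suppress noise in flat regions without smearing the boundaries between them. Early Markov random field (MRF) models approached this task with line processes and nonconvex energies [2]. Bouman and Sauer [1] argued for two further requirements. The energy should be strictly convex, so that the MAP estimate is stable. It should also be scalable, so that no edge height has to be specified in advance. They proved that convexity and scalability force the energy to be the $p$th power of a norm, and strict convexity then requires $p>1$. Their choice within this family was the GGMRF, whose potentials are $|x_s-x_t|^p$.

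Their paper leaves the cost of these choices open. Its experiments show sharper edges for $p=1.2$ than for $p=2$, but it gives no error rate. It anticipates better reconstructions from larger neighborhoods. It also observes that many priors other than the GGMRF meet both requirements, without comparing them.

Arias-Castro and Donoho [3] tested a similar claim of edge preservation by computing mean squared errors. On $n\times n$ images with edges, at a fixed noise level, they found that median and linear filters both have error of order $n^{-2/3}$. A two-scale median reaches $n^{-6/7}$ on well separated edges. For variational estimators, the endpoints $p=1$ and $p=2$ are well understood. Total variation denoising [4] attains $n^{-1}$ up to logarithms on images of bounded variation [5], which is optimal, whereas linear estimators lose a power of $n$ [6, 9]. Finer results for $p=1$ on rectangular regions appear in [7, 8].

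Less is known between the endpoints. Agapiou, Dashti and Helin [10] give upper bounds on posterior contraction for priors with independent generalized Gaussian coefficients, and Agapiou and Wang [11] give lower bounds for all Gaussian priors. Celentano and Montanari [12] prove barriers for convex penalties in the different setting of random design regression. We know of no earlier sharp rate for the GGMRF on edges with $1<p<2$, nor of a lower bound for arbitrary convex scalable potentials of a given clique size.

In this paper, we find the best exponent $\gamma$ in the risk $n^{-\gamma}$ for three families of priors. The families and the risk are defined in Section 2. In each row below, the upper and lower bounds differ by at most a constant times $\log^2n$.

| Prior | $\gamma$ | $p=2$ | $p=1.5$ | $p=1.2$ |
|---|---|---|---|---|
| Shift-invariant GGMRF, bounded neighborhood | $\frac{p}{2p-1}$ | $2/3$ | $3/4$ | $6/7$ |
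| GGMRF, arbitrary neighborhoods or filters | $\frac{2}{p+1}$ | $2/3$ | $4/5$ | $10/11$ |
| Convex scalable potentials, fixed clique size $m\ge3$ | $\frac{2p}{3p-1}$ | $4/5$ | $6/7$ | $12/13$ |
| The same, with $m=\lfloor\sqrt n\rfloor$ | $1$ | $1$ | $1$ | $1$ |

The third row is the least expected. The prior that attains it lets a very small amount of high frequency noise remain in the estimate. That residue makes a potential of degree $p$ act on the rest of the image like an absolute value. The matching lower bound shows that no other choice of such potentials improves the exponent.

## 2 Statistical Framework

### 2.1 MAP Denoising and Its Risk

Images are defined on $S=(\mathbb Z/n\mathbb Z)^2$, which has $N=n^2$ pixels. We fix $1<p\le2$ and put $p'=p/(p-1)$. The side $n$ is a power of two, sufficiently large in terms of $p$. The positive constants $c,C$ depend only on $p$.

For $h\in\mathbb Z^2$, write $|h|=\max(|h_1|,|h_2|)$ and $(\Delta_hx)_s=x_{s+h}-x_s$. Let $\nabla x=(\Delta_{(1,0)}x,\Delta_{(0,1)}x)$, regarded as a vector with $2N$ entries. From now on an unmarked norm is Euclidean. The unknown image belongs to
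$$\mathcal F=\{f:\ \|f\|_\infty\le1,\ \|\nabla f\|_1\le4n\},$$
a class that allows both sharp edges and smooth shading.

We observe $Y=f+\sigma Z$, where $Z$ is standard white Gaussian noise. For a prior proportional to $e^{-J(x)}$ and a nominal noise level of one, the MAP estimator is
$$T(y)=\arg\min_x\left\{\tfrac12\|y-x\|^2+J(x)\right\}.\tag{1}$$
Its error and its risk are
$$R(J,f,\sigma)=\frac1N\,E\|T(f+\sigma Z)-f\|^2,\qquad R(J)=\sup_{f\in\mathcal F,\ 0\le\sigma\le1}R(J,f,\sigma).$$
Thus the nominal noise level is an upper bound on the true one. The energy $J$ includes its regularization constant and may depend on $n$ in any way.

No estimator has risk below $c/n$. Indeed, $\mathcal F$ contains every image with arbitrary signs on one row and zeros elsewhere, and each sign is estimated with error bounded below when $\sigma=1$.

### 2.2 Three Families of Scalable Priors

**Definition 1** *The family $\mathcal G_r$ consists of the shift-invariant GGMRF energies*
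$$J(x)=\sum_{0<|h|\le r}b_h\|\Delta_hx\|_p^p,\qquad b_h\ge0.$$

This is the model of [1, Section 4].

**Definition 2** *The family $\mathcal L$ consists of all finite sums $J(x)=\sum_i|\langle a_i,x\rangle|^p$ with $a_i\in\mathbb R^S$.*

It contains every GGMRF with nonnegative, possibly space-varying, coefficients. It also contains $\ell_p$ penalties on higher differences, wavelet coefficients, and learned filters.

**Definition 3** *The family $\mathcal C_m$ consists of all finite sums $J=\sum_iV_i$ in which each $V_i$ is a real-valued convex function of at most $m$ pixels and satisfies $V_i(\alpha x)=|\alpha|^pV_i(x)$ for all real $\alpha$.*

Equivalently, each $V_i$ is the $p$th power of a seminorm of at most $m$ pixels. We place no restriction on the number, shape, or diameter of the cliques.

As in [1], improper priors are allowed. Adding a sufficiently small multiple of $\|x\|_p^p$ makes the energy strictly convex and the prior proper, and changes the risk arbitrarily little.

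## 3 Limits of the Generalized Gaussian MRF

### 3.1 Small Neighborhoods

The first result, proved in Appendix B, identifies the rate of the model used in the experiments of [1].

**Theorem 1** *Let $\rho_1=n^{-p/(2p-1)}$.*

*(a) Let $f$ be the indicator of a square of side $n/2$, and let $r\le n^{(p-1)/(2p-1)}$. Every $J\in\mathcal G_r$ satisfies $R(J,f,1)\ge c\rho_1$.*

*(b) For a suitable $\lambda$, the four-neighbor energy $J=\lambda\|\nabla x\|_p^p$ satisfies $R(J)\le C\rho_1\sqrt{\log n}$.*

The exponent reflects a balance. Blurring an edge over $\ell$ pixels costs $\ell/n$, and a prior weak enough to blur no further leaves noise of variance at least of order $\ell^{-p'}$. The lower bound concerns a single image, so it holds even if the weights are chosen with that image in view. Within the stated range of $r$, enlarging the neighborhood gains at most a factor of order $\sqrt{\log n}$.

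### 3.2 Arbitrary Neighborhoods and Filters

Much larger neighborhoods do improve the exponent when $p<2$. The following theorem is proved in Appendix C.

**Theorem 2** *Let $\rho_2=n^{-2/(p+1)}$.*

*(a) Every $J\in\mathcal L$ satisfies $\sup_{f\in\mathcal F}R(J,f,1)\ge c\rho_2$.*

*(b) Let $r=\lceil n^{1/(p+1)}\rceil$ and $\lambda=n^{(p-1)/(p+1)}\log n$. The energy in $\mathcal G_r$ with $b_h=\lambda|h|^{-3}$ satisfies $R(J)\le C\rho_2\log^2n$.*

Pixel differences with inverse cube weights are therefore as good, up to logarithms, as any bank of linear filters. The energy in (b) is a discrete version of the fractional Sobolev energy of order $1/p$ [18].

## 4 The Best Prior with Convex Scalable Potentials

### 4.1 The Effect of Clique Size

We now let the potentials be arbitrary, subject to Definition 3. The proof of our main result is in Appendix D.

**Theorem 3** *Let $3\le m\le\sqrt n$ and $\rho_3=n^{-1}(n/m^2)^{(p-1)/(3p-1)}$.*

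*(a) Every $J\in\mathcal C_m$ satisfies $R(J)\ge c\rho_3$.*

*(b) Some $J\in\mathcal C_m$ satisfies $R(J)\le C\rho_3\log^2n$. For $m=3$, all its cliques can be taken inside $2\times2$ squares.*

Unlike the previous lower bounds, part (a) uses two of the noise levels in the definition of $R(J)$, namely $\sigma=0$ and $\sigma=1$.

The theorem shows that a risk of $n^{-1+o(1)}$ requires cliques of $n^{1/2-o(1)}$ pixels, and that $\sqrt n$ pixels suffice. This threshold is the same for every fixed $p\in(1,2]$.

### 4.2 A Prior That Uses the Noise

We first describe the idea informally. Let $d$ be a difference between two adjacent regions, and let $u$ be a high frequency component nearby. The potential
$$\lambda\,(K|d|+|u|)^p$$
has a corner at $d=0$, with slope $pK\lambda|u|^{p-1}$. The data term pulls on $u$ with a force of order $\sigma$. At the MAP estimate, $\lambda|u|^{p-1}$ is therefore of order $\sigma$, although $u$ itself is tiny when $\lambda$ is large. Small values of $d$ then meet an absolute value penalty of weight about $K\sigma$.

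For the precise construction, let $C_0,C_1$ be large absolute constants. Choose a power of two $b$ with $C_0\log n\le b<2C_0\log n$, and set
$$k=\lfloor m/3\rfloor,\qquad \ell=(n/m^2)^{(p-1)/(3p-1)},\qquad \lambda=\ell^p\log n,\qquad K=56\,C_1\log n.\tag{2}$$

Partition $S$ into $b\times b$ cells, each with local coordinates $\{1,\dots,b\}^2$. Divide the middle half of the last column of each cell into $b/4$ dominoes $e=\{(b,j),(b,j+1)\}$. Each domino has an inner anchor $i(e)=(b-1,j)$ and an outer anchor $o(e)=(b+1,j)$, which lies in the next cell. Do the same in the last row, with the coordinates exchanged. Let $\mathcal E$ be the set of all $N/(2b)$ dominoes. No anchor belongs to a domino, and each pair of adjacent cells is linked by $b/4$ dominoes.

For $e=\{t,t'\}$, define
$$\bar x_e=\frac{x_t+x_{t'}}2,\qquad u_e=\frac{x_t-x_{t'}}{\sqrt2},\qquad d_e=\bar x_e-x_{o(e)},\qquad \gamma_e=K|d_e|+|u_e|.$$
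With $\operatorname{Av}$ denoting the average over all $(e_1,\dots,e_k)\in\mathcal E^k$, put
$$\Psi(\gamma)=\frac{\lambda|\mathcal E|}{k}\operatorname{Av}\,(\gamma_{e_1}+\dots+\gamma_{e_k})^p,\qquad J_1(x)=\Psi(\gamma)+\lambda k^{p-1}\sum_e|u_e|^p.\tag{3}$$
Let $J_0$ be the sum of $|\bar x_e-x_{i(e)}|^p$ over the dominoes, plus the sum of $|x_s-x_t|^p$ over pairs of nearest neighbors that lie in one cell and outside all dominoes. Our energy is
$$J=J_1+AJ_0,\tag{4}$$
where $A$ is sufficiently large. It belongs to $\mathcal C_m$.

For $m=3$, formula (3) reduces to
$$J_1=\lambda\sum_e\left[(K|d_e|+|u_e|)^p+|u_e|^p\right],$$
and (4) defines an MRF for the usual eight-neighbor system. It is periodic with period $b$, rather than shift-invariant. For $k\ge2$, the cliques in (3) are scattered over the image.

### 4.3 $p=2$

Under Gaussian noise, $p=2$ is the case in which the analysis of [1] gives an exactly homogeneous MAP estimator. The GGMRF estimator is then linear. Theorem 3 shows that this linearity is a restriction of the GGMRF, which convexity, scalability and the Markov property do not impose.

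**Corollary 1** *For $p=2$ and $m=3$, the MAP estimator of (4) is 1-Lipschitz, satisfies $T(\alpha y)=\alpha T(y)$ for all real $\alpha$, and has risk at most $Cn^{-4/5}\log^2n$. Every linear estimator has risk at least $cn^{-2/3}$.*

Several ingredients have precedents. Powers of local $\ell_1$ norms occur among the mixed norms of Kowalski [13]. Letting the data set an effective threshold is the principle of concomitant scale estimation [14] and of the square-root lasso [15], where a scale parameter is added or the data term is changed. In (4), the likelihood is unchanged and the scale is stored in the estimated image. The lower bound in Theorem 3 uses the classical estimate for the Rademacher type of an $m$-dimensional normed space [16].

## 5 Conclusion

For Gaussian denoising of bounded images of bounded variation, the GGMRF with $1<p<2$ preserves edges better than linear filtering, by a power of $n$. Very large neighborhoods improve it by a further power, and suitable three-pixel cliques improve it again. For fixed $p>1$, however, convex scalable potentials on cliques of bounded size cannot attain the optimal risk $n^{-1}$ over noise levels $\sigma\le1$.

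We do not know whether Theorem 3(a) remains true when only $\sigma=1$ is considered, or whether a shift-invariant prior with bounded cliques attains its exponent. The prior (4) uses very large weights and is meant to establish a rate. We have not studied its computation or its behavior in tomography.

## A Appendix

This appendix collects the common tools. For convex $J$, the map $T$ is 1-Lipschitz [20]. Our energies are even, so $T$ is odd. Comparison with $x=0$ in (1) then gives
$$\|T(y)\|\le\|y\|,\qquad J(T(y))\le\tfrac12\|y\|^2.\tag{5}$$

For $f\in\mathcal F$ we have $\|\Delta_hf\|_1\le4n|h|$. Let $f^L$ be the average of the translates of $f$ by $h\in\{0,\dots,L-1\}^2$. Then $f^L\in\mathcal F$, and
$$\|f^L-f\|^2\le8nL,\qquad\|\nabla f^L\|_\infty\le2/L,\qquad\|\nabla f^L\|_p^p\le8nL^{1-p}.\tag{6}$$

Since $z-T(z)$ is a subgradient of $J$ at $T(z)$, the function
$$D_z(w)=J(T(z)+w)-J(T(z))-\langle z-T(z),w\rangle$$
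is nonnegative.

**Lemma 1** *Let $J$ be convex, and finite on a subspace outside which it equals $+\infty$. The subspace may be all of $\mathbb R^S$. Then $w=T(z+f)-T(z)$ minimizes $\frac12\|w-f\|^2+D_z(w)$. Consequently, for every $\tilde f$,*
$$\|T(z+f)-f\|^2\le2\|T(z)\|^2+2\|\tilde f-f\|^2+4D_z(\tilde f).\tag{7}$$

*Proof.* Substitute $y=z+f$ and $x=T(z)+w$ in (1). The objective becomes $\frac12\|w-f\|^2+D_z(w)$ plus a constant. Comparing its minimizer with $\tilde f$ gives $\|w-f\|^2\le\|\tilde f-f\|^2+2D_z(\tilde f)$, and (7) follows. ∎

Put $\psi(t)=|t|^{p-1}\operatorname{sign}t$ and $d(\alpha,t)=|\alpha+t|^p-|\alpha|^p-p\psi(\alpha)t$. For $J\in\mathcal L$,
$$D_z(w)=\sum_id\big(\langle a_i,T(z)\rangle,\langle a_i,w\rangle\big).$$

**Lemma 2** *We have $d(\alpha,t)\ge c\max\{|t|^p-|\alpha|^p,0\}$. If $J\in\mathcal L$, then $D_z\le CJ$. Moreover, for such $J$, fixed vectors $w_j$, independent random signs $\epsilon_j$, and $0\le\delta\le1$,*
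$$E\,D_z\Big(\delta\sum_j\epsilon_jw_j\Big)\le C\delta^p\sum_jD_z(w_j).$$

*Proof.* Let $\omega_\alpha(t)=\min\{|t|^p,|\alpha|^{p-2}t^2\}$, with $\omega_0(t)=|t|^p$. Then $c\,\omega_\alpha(t)\le d(\alpha,t)\le C\omega_\alpha(t)$. Indeed, for $\alpha\neq0$ scaling reduces this to $\alpha=1$, where the ratio is continuous and positive, with positive finite limits at $0$ and $\pm\infty$.

The first two claims follow from $|t|^p-|\alpha|^p\le\omega_\alpha(t)\le|t|^p$. For the third, note that $\omega_\alpha(\delta t)\le\delta^p\omega_\alpha(t)$. The function $s\mapsto\omega_\alpha(\sqrt s)$ is concave and vanishes at zero, so it is subadditive. Jensen's inequality therefore gives $E\,\omega_\alpha(\sum\epsilon_jt_j)\le\sum\omega_\alpha(t_j)$. ∎

The lower bounds use the function
$$\Phi(y)=\max_x\left\{\langle y,x\rangle-\tfrac12\|x\|^2-J(x)\right\}.$$
The maximum is attained at $T(y)$, and $0\le\Phi(y)\le\frac12\|y\|^2$.

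**Lemma 3** *Let $J\in\mathcal L$. Let $G$ be standard Gaussian in a subspace of dimension $M$, independent of $Z$. Let $v$ be a square integrable random vector with $E[v\mid Z]=0$. For every fixed $f$,*
$$E\left[\langle G,v\rangle-\tfrac12\|v\|^2-D_{f+Z}(v)\right]\le\sqrt{MN\,R(J,f,1)}.$$

*Proof.* Let $\Pi$ be the orthogonal projection onto the subspace. The vectors $y=f+Z$ and $y'=y-\Pi Z+G$ have the same law. Testing the maximum for $y'$ at $T(y)+v$ gives
$$\Phi(y')\ge\Phi(y)+\langle G-\Pi Z,\,T(y)+v\rangle-\tfrac12\|v\|^2-D_y(v).$$
Take expectations. The two values of $\Phi$ cancel, and $E\langle G,T(y)\rangle=E\langle\Pi Z,v\rangle=0$. Finally, $E\langle\Pi Z,T(y)\rangle=E\langle\Pi Z,T(y)-f\rangle$, and the Cauchy–Schwarz inequality bounds this by the stated quantity. ∎

The next estimate is the periodic form of the one underlying [5]. A bar denotes the spatial mean.

**Lemma 4** *Let $\zeta$ be standard white Gaussian noise on a torus of side $n'\le n$. There is a centered Gaussian field $\varphi$ on its edges, with variances at most $C\log n$, such that $\langle\zeta-\bar\zeta,x\rangle=\langle\varphi,\nabla x\rangle$ for all $x$.*

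*Proof.* Take $\varphi=\nabla(\nabla^t\nabla)^+\zeta$, where $+$ denotes the pseudoinverse. The eigenvalue of $\nabla^t\nabla$ at frequency $\xi$, with $|\xi|\le n'/2$, is $\mu_\xi\ge c|\xi|^2/n'^2$. By Fourier expansion, each variance is at most $n'^{-2}\sum_{\xi\ne0}\mu_\xi^{-1}\le C\log n$. ∎

**Test images.** Given an integer $1\le\ell\le n$, put $\nu=\lfloor n/\ell\rfloor\ge n/(2\ell)$. Choose disjoint $\ell\times\ell$ squares $B_{ji}$, $1\le i,j\le\nu$. With independent standard Gaussians $\zeta_{ji}$ and independent random signs $\epsilon_j$, set
$$g_j=\frac1\ell\sum_i\zeta_{ji}1_{B_{ji}},\qquad f_j=\sum_i\operatorname{sign}(\zeta_{ji})1_{B_{ji}},\qquad G=\sum_j\epsilon_jg_j.\tag{8}$$
Then $G$ is standard Gaussian in a subspace $W$ of dimension $\nu^2$. Also,
$$f_j\in\mathcal F,\qquad \|f_j\|^2=\nu\ell^2,\qquad E\|g_j\|^2=\nu,\qquad E\langle g_j,f_j\rangle=\sqrt{2/\pi}\,\nu\ell.$$
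By Cauchy–Schwarz, any random vector $x$ satisfies
$$E\|x-f_j\|^2\le\nu\ell^2/16\quad\Longrightarrow\quad E\langle g_j,x\rangle\ge\nu\ell/2.\tag{9}$$

## B Appendix

Proof of Theorem 1:

**a)** Put $\ell=\lceil n^{(p-1)/(2p-1)}\rceil\ge r$, so that $\ell/n$ and $\ell^{-p'}$ are both comparable to $\rho_1$. We may assume that $NR(J,f,1)\le n\ell/128$, since otherwise there is nothing to prove. Let $\Lambda=\sum_hb_h|h|^p$. We first show that
$$\Lambda\le C\ell^p.\tag{10}$$

Let $w=T(f+Z)-T(Z)$ and $\hat w=Ew$. Since $T$ is odd, $ET(Z)=0$, and hence $\|\hat w-f\|^2\le n\ell/128$. Thus $|\hat w_s-f_s|>1/4$ on at most $n\ell/8$ pixels. Let $Q$ be the square, and let $U$ consist of the pixels within distance $2\ell$ of both $Q$ and its complement. Then $|U|\le Cn\ell$.

Fix $h$ with $0<|h|\le r$, and let $j=\lceil\ell/|h|\rceil$, so that $\ell\le j|h|\le2\ell$. At least $n\ell/2$ pixels $s\in Q$ have $s+jh\notin Q$. At least $n\ell/4$ of these satisfy $\hat w_s-\hat w_{s+jh}\ge1/2$. For each of them, the points $s+ih$ with $0\le i<j$ lie in $U$. Hölder's inequality along these progressions gives
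$$2^{-p}\,\frac{n\ell}4\le j^p\sum_{s\in U}|(\Delta_h\hat w)_s|^p.\tag{11}$$

In $D_Z(w)$, keep only the terms based at $s\in U$, and apply the first claim of Lemma 2. By shift invariance and (5),
$$E\sum_hb_h\sum_{s\in U}|(\Delta_hT(Z))_s|^p=\frac{|U|}N\,EJ(T(Z))\le\frac{|U|}2.$$
Jensen's inequality and (11) now give
$$ED_Z(w)\ge c\Lambda n\ell^{1-p}-Cn\ell.$$

For a bound in the other direction, compare $w$ with $f^{H\ell}$ in Lemma 1, where $H$ is a positive integer. Using $D_Z\le CJ$, the inequality $\|\Delta_hx\|_p\le2|h|\,\|\nabla x\|_p$, and (6), we get
$$D_Z(w)\le4Hn\ell+CH^{1-p}\Lambda n\ell^{1-p}.$$
Since $p>1$, a sufficiently large $H$ depending only on $p$ proves (10).

Now let $L=\ell^{p'/2}$, which tends to infinity and is $O(\sqrt n)$. Let $G$ be standard Gaussian in the space of real images with frequencies $|\xi|\le n/L$. Its dimension $M$ is comparable to $N/L^2$. Each entry of $\Delta_hG$ has variance
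$$\frac1N\sum_{|\xi|\le n/L}\left|e^{2\pi i\xi\cdot h/n}-1\right|^2\le C|h|^2L^{-4}.$$
Since $\ell^p=L^{2p-2}$, (10) gives $EJ(G)\le C\Lambda NL^{-2p}\le CM$. Lemmas 2 and 3, with $v=\delta G$, yield
$$\left(\delta-\tfrac12\delta^2-C\delta^p\right)M\le\sqrt{MN\,R(J,f,1)}.$$
For a small constant $\delta$, this gives $R(J,f,1)\ge cM/N\ge c\ell^{-p'}$.

**b)** Take $\ell=\lceil n^{(p-1)/(2p-1)}\sqrt{\log n}\,\rceil$ and $\lambda=\ell^p$. Let $x=T(\sigma Z)$. Comparison with zero, Lemma 4, and Young's inequality give
$$\tfrac12\|x\|^2+J(x)\le\sigma\langle Z,x\rangle\le N\bar Z^2+\tfrac14\|x\|^2+J(x)+\ell^{-p'}\|\varphi\|_{p'}^{p'}.$$
Hence $E\|x\|^2\le4+CN(\sqrt{\log n}/\ell)^{p'}\le CN\rho_1$. By (6), $\|f^\ell-f\|^2+J(f^\ell)\le16n\ell$ for every $f\in\mathcal F$. Apply (7) with $\tilde f=f^\ell$ and use $D_z\le CJ$. ∎

## C Appendix

Proof of Theorem 2:

**a)** Let $R_1=\sup_{f\in\mathcal F}R(J,f,1)$ and $\ell=\lceil n^{(p-1)/(p+1)}\rceil$. Both $\ell/n$ and $\ell^{-2/(p-1)}$ are comparable to $\rho_2$. Take the objects in (8) independently of $Z$. If $NR_1>\nu\ell^2/16$ we are done, so assume otherwise.

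Put $w_j=T(Z+f_j)-T(Z)$ and $v=\delta\sum_j\epsilon_jw_j$, with $0<\delta\le1$. The $w_j$ do not depend on the signs, so $E[v\mid Z]=0$. The Lipschitz property, and comparison with zero in Lemma 1, give
$$\|w_j\|^2\le\nu\ell^2,\qquad D_Z(w_j)\le\tfrac12\nu\ell^2.$$
Since $E\langle g_j,T(Z)\rangle=0$, (9) gives $E\langle g_j,w_j\rangle\ge\nu\ell/2$.

Apply Lemma 3 with $f=0$, and average over the signs using Lemma 2. The result is
$$\tfrac12\delta\nu^2\ell-C\delta^p\nu^2\ell^2\le\nu\sqrt{NR_1}.$$
With $\delta=c\ell^{-1/(p-1)}$ and $c$ small, the left side is at least $\delta\nu^2\ell/4$. Therefore $R_1\ge c\ell^{-2/(p-1)}$.

**b)** For $f\in\mathcal F$,
$$J(f)\le8\lambda n\sum_{0<|h|\le r}|h|^{-2}\le CN\rho_2\log^2n.$$
By (7) with $\tilde f=f$, it remains to prove the same bound for $E\|T(\sigma Z)\|^2$. We do this by bounding the sensitivity of each pixel to the data.

The equation for $x=T(y)$ is
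$$x_s+2p\lambda\sum_{0<|h|\le r}|h|^{-3}\psi(x_s-x_{s+h})=y_s.$$
Let $y\ne0$, $x'=T(y')$, and $H=\max(\|x\|_\infty,\|x'\|_\infty)>0$. On $[-2H,2H]$, the secant slopes of $\psi$ are at least $(p-1)(2H)^{p-2}$. Subtracting the two equations therefore gives
$$(I+\mathbf L)(x-x')=y-y',$$
where $\mathbf L$ is a graph Laplacian whose symmetric weights satisfy
$$\kappa_{s,s+h}\ge\kappa|h|^{-3}\quad(0<|h|\le r),\qquad\kappa=c\lambda H^{p-2}.$$
Where the two arguments of $\psi$ coincide, any such weight may be used.

Fix a pixel $s$ and put $g=(I+\mathbf L)^{-1}1_{\{s\}}$. Then $x_s-x'_s=\langle g,y-y'\rangle$. The maximum principle gives $g\ge0$, and summing the equation for $g$ gives $\|g\|_1=1$.

We estimate $\|g\|$ by a level set argument in the manner of Stampacchia [19], with the counting step familiar from fractional Sobolev inequalities [18]. Let $U_t=\{g>t\}$ and $\mu(t)=|U_t|\le1/t$. Summing the equation for $g$ over $U_t$ gives
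$$\sum_{a\in U_t,\ a'\notin U_t}\kappa_{a,a'}(g_a-g_{a'})\le1,\tag{12}$$
and every term is nonnegative.

Suppose that $1\le\mu(t)\le r^2$. Within distance $\lceil\sqrt{\mu(t)}\,\rceil$ of any pixel there are at least $3\mu(t)$ pixels outside $U_t$. Keeping only $a\in U_{2t}$ in (12), we obtain
$$\tfrac38\,\kappa\,t\,\mu(2t)\,\mu(t)^{-1/2}\le1.$$
If instead $\mu(t)>r^2$, then $(2t)^2\mu(2t)\le2t\le2r^{-2}$. The finite number $B=\sup_{t>0}t^2\mu(t)$ thus satisfies $B\le\max(C\sqrt B/\kappa,\,2r^{-2})$. Hence
$$\|g\|^2=\int_0^12t\mu(t)\,dt\le\frac1N+2B\log N\le C(\kappa^{-2}+r^{-2})\log n.$$
Letting $y'\to y$, we find that the $s$th component of $T$ satisfies, almost everywhere,
$$\|\operatorname{grad}T_s(y)\|\le C\sqrt{\log n}\left(\frac{\|T(y)\|_\infty^{2-p}}{\lambda}+\frac1r\right).\tag{13}$$

We use the Maurey–Pisier inequality [17]. For Lipschitz $F$ and $q\ge2$, it states that
$$\big(E|F(Z)-EF(Z)|^q\big)^{1/q}\le C\sqrt q\,\big(E\|\operatorname{grad}F(Z)\|^q\big)^{1/q},$$
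with an absolute constant. The case $\sigma=0$ is trivial. For $0<\sigma\le1$, apply the inequality to $F(z)=T_s(\sigma z)$, which has mean zero.

Take $q=\log N$, and put $X=(E\|T(\sigma Z)\|_\infty^q)^{1/q}$, which is finite by (5). Since $N^{1/q}=e$, (13) and Jensen's inequality give
$$X\le C\log n\left(\frac{X^{2-p}}\lambda+\frac1r\right).$$
Therefore
$$X\le C\left(\frac{\log n}\lambda\right)^{1/(p-1)}+\frac{C\log n}r\le Cn^{-1/(p+1)}\log n.$$
Finally, $E\|T(\sigma Z)\|^2\le NX^2\le CN\rho_2\log^2n$. ∎

## D Appendix

Proof of Theorem 3:

**a)** We first record that, for $J\in\mathcal C_m$ and fixed vectors $w_j$,
$$EJ\Big(\sum_j\epsilon_jw_j\Big)\le4m^{p-1}\sum_jJ(w_j).\tag{14}$$
It suffices to treat one potential $\|\cdot\|_*^p$, normalized so that $\sum_j\|w_j\|_*^p=1$. Split the sum at $\tau=m^{-1/p}$.

The terms with $\|w_j\|_*>\tau$ have total seminorm at most $\tau^{1-p}=m^{1-1/p}$. By John's theorem [16], a seminorm of rank at most $m$ lies between a Hilbertian seminorm and $\sqrt m$ times that seminorm. The signed sum of the remaining terms therefore has root mean square seminorm at most $\sqrt m\,\tau^{1-p/2}=m^{1-1/p}$. The triangle inequality in $L^p$ proves (14).

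Let $\ell=\lceil(n/m^2)^{(p-1)/(3p-1)}\rceil$. Both $\ell/n$ and $\ell^{-2p'}/m^2$ are comparable to $\rho_3$. Use the objects in (8), and write $Z=G+Z^\perp$, with $Z^\perp$ an independent standard Gaussian in $W^\perp$. As before, we may assume that $NR(J)\le\nu\ell^2/16$.

Put $w_j=T(f_j)$ and $v=\delta\sum_j\epsilon_jw_j$, with $0<\delta\le1$. The risk bound at $\sigma=0$ and (9) give $E\langle Z,v\rangle\ge\delta\nu^2\ell/2$. By (5), $\|w_j\|^2\le\nu\ell^2$ and $J(w_j)\le\nu\ell^2/2$. Testing $\Phi(Z)$ at $v$ and using (14), we obtain
$$E\Phi(Z)\ge\tfrac12\delta\nu^2\ell-Cm^{p-1}\delta^p\nu^2\ell^2.$$
With $\delta=c\ell^{-1/(p-1)}/m$, the right side is at least $cN\ell^{-p'}/m$. On the other hand,
$$E\Phi(Z)\le E\langle Z,T(Z)\rangle\le N\sqrt{R(J,0,1)}.$$
It follows that $R(J)\ge c\ell^{-2p'}/m^2$.

**b)** We use the parameters (2), for which $\rho_3=\ell/n=\ell^{-2p'}/m^2$.

*Step 1: reduction to a subspace.* Let $\chi_e$ be the unit vector with $u_e=\langle x,\chi_e\rangle$. The pixels of a cell that lie outside the dominoes form a connected set. Hence $J_0$ vanishes exactly on the space $V$ of images
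$$x=\sum_{\text{cells }B}v_B1_B+\sum_eu_e\chi_e.$$
This expansion is orthogonal. On $V$, the quantity $d_e$ is the difference between the values of $v$ in the two cells linked by $e$.

As $A\to\infty$, the estimator for (4) converges pointwise to the minimizer of $\frac12\|y-x\|^2+J_1(x)$ over $V$. Indeed, the minimizers are bounded, every limit point lies in $V$, and comparison with elements of $V$ shows that it is optimal there. All these estimators are 1-Lipschitz and fix zero. By dominated convergence and equicontinuity, their errors converge uniformly over the compact set $\mathcal F\times[0,1]$. It therefore suffices to bound the risk of the limiting estimator, which we now call $T$.

*Step 2: a typical noise event.* Put $\eta_e=\langle Z,\chi_e\rangle$ and $\zeta_B=\langle Z,1_B\rangle/b$. These are independent standard Gaussians. Let $\varphi$ be the field given by Lemma 4 for $\zeta$ on the torus of cells. Let $\Omega$ be the event that

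- $\max_e|\eta_e|\le\log n$,
- for each pair of adjacent cells, the mean of $|\eta_e|$ over the $b/4$ linking dominoes is at least $1/2$,
- $\|\varphi\|_\infty\le C_1\log n$.

Since $E|\eta_e|>3/4$, Gaussian concentration and a union bound give $P(\Omega^c)\le n^{-4}$ when $C_0$, $C_1$ and $n$ are large. By (5) and Cauchy–Schwarz, $\Omega^c$ contributes at most $C$ to $E\|T(f+\sigma Z)-f\|^2$. We work on $\Omega$ from now on.

*Step 3: the response to pure noise.* Let $x^0=T(\sigma Z)$, with coordinates $(v,u)$. The partial derivatives of $\Psi$ are
$$P_e(\gamma)=p\lambda\operatorname{Av}\,(\gamma_e+\gamma_{e_2}+\dots+\gamma_{e_k})^{p-1}\ge0.\tag{15}$$
In this step, $P_e$ and $\gamma_e$ are evaluated at $x^0$. Optimality in $u_e$ reads
$$\sigma\eta_e=u_e+p\lambda k^{p-1}\psi(u_e)+s_eP_e,$$
where $|s_e|\le1$, and $s_e=\operatorname{sign}u_e$ if $u_e\ne0$. No two terms on the right have opposite signs. Thus $\lambda(k|u_e|)^{p-1}\le\log n$, that is,
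$$|u_e|\le\ell^{-p'}/k\le1.\tag{16}$$
In particular, $|u_e|\le p\lambda(k\gamma_e)^{p-1}$, and so
$$\sigma|\eta_e|\le P_e+2p\lambda(k\gamma_e)^{p-1}.\tag{17}$$

We claim that, for every pair of adjacent cells,
$$\sum_{e\text{ linking the pair}}P_e\ge\frac{\sigma b}{56}.\tag{18}$$
If $k=1$, (15) and (17) give $P_e\ge\sigma|\eta_e|/3$, which suffices. If $k\ge2$, put
$$P_*=p\lambda\operatorname{Av}\,(\gamma_{e_2}+\dots+\gamma_{e_k})^{p-1}.$$
Subadditivity and concavity of $t^{p-1}$ give, respectively,
$$P_*\le P_e\le P_*+p\lambda\gamma_e^{p-1},\qquad P_*\ge\tfrac12\,p\lambda\operatorname{Av}\,(k\gamma_{e_1})^{p-1}.$$
Averaging (17) over $e$ yields $\sigma/2\le7P_*$. Thus every $P_e$ is at least $\sigma/14$, and (18) follows.

Now replace $v$ by $\bar v+t(v-\bar v)$, keeping $u$ fixed, and differentiate the objective at its minimum $t=1$. This gives
$$b^2\sum_B(v_B-\bar v)^2+K\sum_eP_e|d_e|=\sigma b\,\langle\varphi,\nabla v\rangle.$$
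By (18) and the choice of $K$, the second term on the left is at least $\sigma bC_1\log n\,\|\nabla v\|_1$, which is at least the right side. Hence $v$ is constant. Since $J_1$ is unchanged by adding a constant to the image, that constant is $\sigma\bar Z$. With (16) and $k\ge m/5$, we conclude that
$$d_e(x^0)=0\ \text{ for all }e,\qquad\|x^0\|^2\le N\bar Z^2+CN\rho_3.\tag{19}$$

*Step 4: the cost of the image.* Fix $f\in\mathcal F$ and let $L=\lceil\ell\log^2n\rceil$. Since $k\le\sqrt n$ and $\ell\le n^{1/5}$, we have $kL\le n$. Let $\tilde f\in V$ be obtained by averaging $f^L$ over each cell. Then
$$\|\tilde f-f^L\|_1\le b^{-2}\sum_{|h|<b}\|\Delta_hf^L\|_1\le16nb,$$
so (6) gives
$$\|\tilde f-f\|^2\le Cn\ell\log^2n.\tag{20}$$

Put $\beta_e=K|d_e(\tilde f)|$. The difference between two adjacent cell averages is the average, over one cell, of $\Delta_{(b,0)}f^L$ or $\Delta_{(0,b)}f^L$. It is at most $2b/L$ in absolute value, and the absolute differences sum to at most $4n/b$ over all adjacent pairs. Therefore
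$$\max_e\beta_e\le\frac{2Kb}L\le\frac C\ell,\qquad\sum_e\beta_e\le Kn,\qquad k\operatorname{Av}\beta_{e_1}\le\frac{2Kbk}n\le\frac C\ell.\tag{21}$$

We have $d_e(x^0)=0$ and $u_e(\tilde f)=0$. Hence $\gamma_e(x^0\pm\tilde f)=\beta_e+|u_e|$, where $u_e$ still refers to $x^0$. Jensen's inequality in (15), together with (16) and (21), gives
$$P_e(\beta+|u|)\le C\lambda\ell^{1-p}=C\ell\log n.$$
Since $D_{\sigma Z}\ge0$ and $\Psi$ is convex,
$$\begin{aligned}D_{\sigma Z}(\tilde f)&\le D_{\sigma Z}(\tilde f)+D_{\sigma Z}(-\tilde f)\\&=2\Psi(\beta+|u|)-2\Psi(|u|)\\&\le2\sum_e\beta_eP_e(\beta+|u|)\\&\le Cn\ell\log^2n.\end{aligned}\tag{22}$$
Insert (19), (20) and (22) into (7) and take expectations. Since $E[N\bar Z^2]=1$ and $n\ell=N\rho_3$, the risk is at most $C\rho_3\log^2n$. ∎

## E Appendix

Proof of Corollary 1:

For $p=2$, multiplying both $x$ and $y$ by $\alpha$ multiplies the objective in (1) by $\alpha^2$. This proves homogeneity. The Lipschitz property follows from convexity, and the risk bound is Theorem 3(b).

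The bound for linear estimators follows from a standard second moment argument [9]. Take $\ell=\lceil n^{1/3}\rceil$ in (8), and let $f=f_j$ with $j$ uniformly random. This image has mean zero and covariance $\tau^2\Pi$, where $\Pi$ projects onto $W$ and $\tau^2=\ell^2/\nu\ge1$. The mean squared error of a linear estimator is unchanged if $f$ is replaced by a Gaussian image with the same covariance. At $\sigma=1$, it is therefore at least the Gaussian Bayes error
$$\frac{\nu^2}{N}\cdot\frac{\tau^2}{1+\tau^2}\ge cn^{-2/3}.\qquad∎$$
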